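# A Short Proof and a Correction of the Policy Error Bounds for Annealed Controlled Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealed controlled sequential Monte Carlo learns its proposal distributions through regressions that run backward in time. The main theorem of Fulop, Heng and Li (2022) states two recursions for the accumulation of the regression errors. We replace its proof by one pathwise identity, combined with $\log x\le x-1$ and the Cauchy–Schwarz inequality. Under the original assumptions, this gives the first recursion, both terminal bounds and the iterated form of the second recursion, with every density-ratio constant reduced to its square root. The one-step form of the second recursion is false as stated. We give a three-state counterexample and prove the recursion with a correction term. The same identity yields a Kullback–Leibler bound that is quadratic in the regression errors.

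## 1. Introduction

Likelihood-based inference for non-linear state-space models usually relies on sequential Monte Carlo (SMC), whose accuracy depends on the proposal distributions. Controlled SMC (Heng et al., 2020) builds these proposals by fitting a sequence of functions, called a policy, with approximate dynamic programming. Fulop, Heng and Li (2022), henceforth FHL, combine this procedure with annealing and apply it to structural models in macroeconomics and finance.

Theorem 1 of FHL, which they designate as their main result, concerns two sequences of expected logarithmic differences between the fitted and optimal policies. It asserts a backward recursion and a terminal bound for each. The only proof we know is theirs. For each sequence in turn, it treats the terminal time, splits the error at an intermediate function, and applies the log-sum inequality and changes of measure. A separate log-sum argument, also found in Ju, Heng and Jacob (2021), converts the result into a Kullback–Leibler (KL) bound.

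This paper makes three contributions. First, we give a shorter proof. Along every trajectory, the increment of the policy error equals a regression residual plus a log-likelihood ratio. Averaging this identity bounds the first sequence, and averaging it with a weight bounds the second. All expectations are taken under one distribution, the terminal time needs no separate treatment, and the constants improve.

The ingredients have precedents. Heng et al. (2020) identify the residuals with the log-weights of the refined particle filter. Our identity is a difference of two path consistency relations of the kind used by Nachum et al. (2017). Telescoping Bellman residuals and then applying Cauchy–Schwarz is a standard technique in reinforcement learning; see Xie and Jiang (2020), and the earlier work of Kakade and Langford (2002) and Munos (2007).

Second, we show that **the theorem cannot be proved exactly as printed, because its second recursion is false**. No choice of multiplicative constants repairs it. We prove all the other assertions, a corrected form of this recursion, and the bound that iterating the printed recursion would have given. No assumption is added.

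Third, we bound the KL divergence directly from the identity. The bound is quadratic in the regression errors, whereas that of FHL is linear. Quadratic bounds are known in KL-regularized reinforcement learning (Zhao et al., 2025), and Zhu et al. (2026) control the sampling error of guided diffusions through accumulated logarithmic Bellman residuals.

Section 2 fixes the model, and Section 3 describes policy learning and states the bounds. Section 4 gives the counterexample and Section 5 concludes. The Appendix contains all proofs, which use no result from the papers cited above.

## 2. State-space model

Let $(s_t)_{t=0}^T$ be a Markov chain on $\mathbb S\subseteq\mathbb R^d$ with initial distribution $\mu$ and transition kernel $f$. The observations $y_{1:T}$ have conditional densities $g(y_t|s_{t-1},s_t)$. We fix the data, the model parameters and an inverse temperature $\lambda\in[0,1]$. The smoothing distribution is

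$$
\pi(ds_{0:T})\propto\mu(ds_0)\prod_{t=1}^T f(ds_t|s_{t-1})\,g(y_t|s_{t-1},s_t)^\lambda .
$$

We write $\mathbb E$ for expectation under $\pi$, and $\mu_t^*$ for the law of $s_t$ under $\pi$.

Weights and policies at time $t$ are functions of $(s_{t-1},s_t)$. For a kernel $q_t$, we write $q_t(\varphi)$ for the function $s_{t-1}\mapsto\int\varphi(s_{t-1},s_t)\,q_t(ds_t|s_{t-1})$. At time $0$ the argument $s_{-1}$ is omitted, so that $q_0$ is a distribution and $q_0(\varphi)$ is a number.

## 3. Policy learning

### 3.1. Controlled sequential Monte Carlo

An SMC method is specified by proposals $(q_t)_{t=0}^T$ and weights $(w_t)_{t=0}^T$ such that $\pi\propto\prod_t q_t w_t$. A policy $\psi=(\psi_t)_{t=0}^T$ changes them to

$$
q_t^\psi=\frac{\psi_t}{q_t(\psi_t)}\,q_t,\qquad w_t^\psi=\frac{w_t\,q_{t+1}(\psi_{t+1})}{\psi_t},
$$

with an additional constant factor $q_0(\psi_0)$ in $w_0^\psi$. Throughout, policies and their integrals are set to one at time $T+1$. The policy cancels in the product, so

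$$
\pi(ds_{0:T})\propto\prod_{t=0}^T q_t^\psi(ds_t|s_{t-1})\,w_t^\psi(s_{t-1},s_t). \tag{1}
$$

We denote by $q^\psi$ the law of the chain with transitions $(q_t^\psi)$. As is implicit in FHL, where their logarithms are taken, weights, policies and normalizing integrals are positive and finite. Relations between functions are understood almost surely.

### 3.2. Policy refinement

Fix a current policy $\psi$. Multiplying it by another policy $\phi$ gives the proposals $q_t^{\psi\cdot\phi}=\phi_t\,q_t^\psi/q_t^\psi(\phi_t)$. The optimal refinement $\phi^*$ and the fitted refinement $\phi$ are defined for $t=T,\ldots,0$ by

$$
\phi_t^*=w_t^\psi\,q_{t+1}^\psi(\phi_{t+1}^*),\qquad \phi_t=P_t^\psi\big(w_t^\psi\,q_{t+1}^\psi(\phi_{t+1})\big). \tag{2}
$$

Here $P_t^\psi\varphi$ minimizes $\|\log u-\log\varphi\|_{L^2(\nu_t^\psi)}$ over $u$ in a class $\mathbb F_t$ of positive functions. The distribution $\nu_t^\psi$ is the law of $(s_{t-1},s_t)$ under the probability measure proportional to $q^\psi\prod_{k<t}w_k^\psi$. This is the infinite-particle version of the algorithm, which is the version FHL analyze.

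Set $q_t^*=q_t^{\psi\cdot\phi^*}$. By Equation (2),

$$
\prod_{t=0}^T\frac{\phi_t^*}{q_t^\psi(\phi_t^*)}=\frac{\prod_{t=0}^T w_t^\psi}{q_0^\psi(\phi_0^*)}.
$$

Equation (1) therefore shows that the chain with transitions $(q_t^*)$ has law $\pi$.

### 3.3. Analysis of the policy errors

Define the policy error, the regression residual and the density of $q_t^{\psi\cdot\phi}$ with respect to $q_t^*$ by

$$
d_t=\log\frac{\phi_t^*}{\phi_t},\qquad
r_t=\log\frac{w_t^\psi\,q_{t+1}^\psi(\phi_{t+1})}{\phi_t},\qquad
L_t=\frac{\phi_t}{\phi_t^*}\,\frac{q_t^\psi(\phi_t^*)}{q_t^\psi(\phi_t)}.
$$

Our convention gives $d_{T+1}=0$ and $L_{T+1}=1$. The analysis rests on the following relation.

**Proposition 1.** *For $t=0,\ldots,T$,*

$$
d_t-d_{t+1}=r_t+\log L_{t+1}. \tag{3}
$$

Let $\xi_t^*=\mu_{t-1}^*\times q_t^*$ and $\xi_t^{\psi\cdot\phi}=\mu_{t-1}^*\times q_t^{\psi\cdot\phi}$, with $\xi_0^*=q_0^*$ and $\xi_0^{\psi\cdot\phi}=q_0^{\psi\cdot\phi}$. The two error sequences studied by FHL are

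$$
\varepsilon_t^*=\xi_t^*(d_t)=\mathbb E[d_t],\qquad
\varepsilon_t^{\psi\cdot\phi}=\xi_t^{\psi\cdot\phi}(-d_t)=-\mathbb E[L_td_t].
$$

Both vanish at time $T+1$. We work under their two assumptions.

**Assumption 1.** *For $t=0,\ldots,T$:*

*(i) $\log\mathbb F_t$ is a closed linear subspace of $L^2(\nu_t^\psi)$;*

*(ii) there is a finite $e_t^\psi$ such that $\|\log P_t^\psi\varphi-\log\varphi\|_{L^2(\nu_t^\psi)}\le e_t^\psi$ whenever $\varphi=w_t^\psi q_{t+1}^\psi(u)$ with $u\in\mathbb F_{t+1}$, where $\mathbb F_{T+1}=\{1\}$.*

**Assumption 2.** *For $t=0,\ldots,T$, there are finite constants $C_t$ and $M_t$ such that, as measures:*

*(i) $\xi_t^*\le C_t\,\nu_t^\psi$;*

*(ii) $\xi_t^{\psi\cdot\phi}\le M_t\,\xi_t^*$.*

Assumption 1 measures the accuracy of each regression, and Assumption 2 allows that accuracy to be transferred between distributions. Comparing total masses shows that $C_t,M_t\ge1$.

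Under these assumptions, Theorem 1 of FHL asserts that, for $t=0,\ldots,T$,

$$
\varepsilon_t^*\le\varepsilon_{t+1}^*+C_te_t^\psi, \tag{4}
$$

$$
\varepsilon_t^{\psi\cdot\phi}\le M_t\,\varepsilon_{t+1}^{\psi\cdot\phi}+C_tM_te_t^\psi. \tag{5}
$$

The cases $t=T$ are their terminal bounds. With $M_{t:k}=M_t\cdots M_k$, iterating (5) would give

$$
\varepsilon_t^{\psi\cdot\phi}\le\sum_{k=t}^T C_kM_{t:k}\,e_k^\psi. \tag{6}
$$

Section 4 shows that (5) can fail for $t<T$. To state the correction, define for $t=1,\ldots,T$

$$
h_t=q_t^{\psi\cdot\phi}(-d_t),\qquad \delta_t=\mu_{t-1}^*(h_t^-),
$$

where $x^\pm=\max(\pm x,0)$, and set $h_{T+1}=\delta_{T+1}=0$. Thus $\varepsilon_t^{\psi\cdot\phi}$ is the mean of $h_t$, and $\delta_t$ is the mean of its negative part.

**Theorem 1.** *Under Assumptions 1 and 2, the quantities $\varepsilon_t^*$, $\varepsilon_t^{\psi\cdot\phi}$ and $\delta_{t+1}$ are finite for $t=0,\ldots,T$, and*

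$$
\varepsilon_t^*\le\varepsilon_{t+1}^*+\sqrt{C_t}\,e_t^\psi, \tag{7}
$$

$$
\varepsilon_t^{\psi\cdot\phi}\le M_t\big(\varepsilon_{t+1}^{\psi\cdot\phi}+\delta_{t+1}\big)+\sqrt{C_tM_t}\,e_t^\psi, \tag{8}
$$

$$
\varepsilon_t^{\psi\cdot\phi}\le\sum_{k=t}^T\sqrt{C_kM_{t:k}}\;e_k^\psi. \tag{9}
$$

Since $C_t,M_t\ge1$, Equation (7) implies (4), and Equation (9) implies (6). Equation (8) implies (5) at $t=T$, and at every earlier time for which $h_{t+1}\ge0$. The correction term does not appear in (9), so it has no effect on the accumulated bound.

The next result is not needed for Theorem 1. It shows that the correction term is controlled by the residuals, and it quantifies the quality of the refined proposal.

**Proposition 2.** *Under Assumptions 1 and 2:*

*(i) $\delta_t\le\sum_{k=t}^T\sqrt{C_k}\,e_k^\psi$ for $t=1,\ldots,T$;*

*(ii) with $B=\sum_{k=0}^T\sqrt{C_kM_{0:k}}\,e_k^\psi$,*

$$
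\mathrm{KL}(\pi\,|\,q^{\psi\cdot\phi})+\mathrm{KL}(q^{\psi\cdot\phi}\,|\,\pi)\le\min\{B,B^2\}.
$$

FHL bound the first divergence by $\sum_t(\varepsilon_t^*+\varepsilon_t^{\psi\cdot\phi})$ and then appeal to (4) and (5). Part (ii) implies the resulting estimate, because $B$ is at most the right-hand side of (6) at $t=0$.

## 4. A three-state counterexample

Take $T=1$, $\lambda=1$ and $\mathbb S=\{1,2,3\}$. Let $s_0$ be uniform and let $s_1=s_0$. The observation is Bernoulli with success probability $s_1/4$, and we observe $y_1=1$. We use the bootstrap particle filter with $\psi\equiv1$. The proposals are then the transitions of the model, and the weights are $w_0^\psi=1$ and $w_1^\psi=s_1/4$. Let $\log\mathbb F_1$ consist of the affine functions of $s_1$, and $\log\mathbb F_0$ of the polynomials in $s_0$ of degree at most two.

**Proposition 3.** *This model satisfies Assumptions 1 and 2 with $e_0^\psi=0$, while*

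$$
\varepsilon_1^{\psi\cdot\phi}=0,\qquad
\varepsilon_0^{\psi\cdot\phi}=\frac{4-2\sqrt3}{4+\sqrt3}\cdot\frac{\log(4/3)}{6}>0.
$$

The right-hand side of (5) at $t=0$ is thus zero for every choice of $C_0$ and $M_0$, and the left-hand side is positive. Replacing $\varepsilon_1^{\psi\cdot\phi}$ by its absolute value does not help.

The error in FHL's proof is in its penultimate display, where Assumption 2(ii) is used to infer

$$
\xi_t^{\psi\cdot\phi}(h_{t+1})\le M_t\,\mu_t^*(h_{t+1}).
$$

This inference is valid when $h_{t+1}\ge0$, but $h_{t+1}$ can take both signs. Their residual estimates also apply density bounds to signed functions, but those steps can be repaired by inserting absolute values.

## 5. Concluding remarks

The policy error bounds for annealed controlled SMC follow from averaging one identity under the smoothing distribution. One of the two recursions stated by FHL requires an extra term. Their conclusion that accurate regressions give accurate proposals nevertheless holds under their assumptions, with smaller constants and a quadratic KL bound. Their limit theorems for SMC$^2$ do not use the recursions and are unaffected. As in FHL, the bounds concern the infinite-particle regressions and exclude the Monte Carlo error of fitting them.

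# Appendix

## A. Proofs for the policy error bounds

*Proof of Proposition 1.* By Equation (2) and the definition of $L_{t+1}$,

$$
d_t-r_t=\log\frac{q_{t+1}^\psi(\phi_{t+1}^*)}{q_{t+1}^\psi(\phi_{t+1})}=d_{t+1}+\log L_{t+1}.\qquad\square
$$

*Proof of Theorem 1.* The function $L_t$ is the density of $q_t^{\psi\cdot\phi}$ with respect to $q_t^*$, and hence of $\xi_t^{\psi\cdot\phi}$ with respect to $\xi_t^*$. Together with the assumptions, this gives

$$
\mathbb E[L_t\,|\,s_{0:t-1}]=1,\qquad 0<L_t\le M_t,\qquad \mathbb E[r_t^2]\le C_t(e_t^\psi)^2. \tag{A.1}
$$

Since $d_0+\log L_0$ is a constant $c$, summing (3) gives

$$
\sum_{t=0}^T\log L_t=c-\sum_{t=0}^T r_t. \tag{A.2}
$$

The terms on the left are bounded above and their sum is integrable, so each is integrable. By (3), so is each $d_t$. All expectations below are therefore finite.

Take expectations in (3). We have $\mathbb E[\log L_{t+1}]\le\mathbb E[L_{t+1}-1]=0$ and $\mathbb E[r_t]\le\sqrt{C_t}\,e_t^\psi$, which proves (7).

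Next, fix $t$ and put $Z_k=L_t\cdots L_k$. For $t\le k\le T$, Equation (A.1) gives $\mathbb E[Z_k^2]\le M_{t:k}\mathbb E[Z_k]=M_{t:k}$. Multiply (3) at time $k$ by $-Z_{k+1}$ and take expectations. Since $Z_k$, $d_k$ and $r_k$ depend only on $s_{0:k}$,

$$
\begin{aligned}
\mathbb E[Z_{k+1}d_{k+1}]-\mathbb E[Z_kd_k]
&=-\mathbb E[Z_kr_k]-\mathbb E[Z_kL_{k+1}\log L_{k+1}]\\
&\le\sqrt{C_kM_{t:k}}\;e_k^\psi .
\end{aligned}\tag{A.3}
$$

Here the first term is bounded by Cauchy–Schwarz. The second is at most $\mathbb E[Z_k(1-L_{k+1})]=0$, because $x\log(1/x)\le1-x$.

Summed over $k=t,\ldots,T$, the left-hand side of (A.3) telescopes to $-\mathbb E[L_td_t]=\varepsilon_t^{\psi\cdot\phi}$, which proves (9). The single case $k=t$ proves (8), since

$$
-\mathbb E[Z_{t+1}d_{t+1}]=\mathbb E[L_th_{t+1}]\le M_t\,\mathbb E[h_{t+1}^+]=M_t\big(\varepsilon_{t+1}^{\psi\cdot\phi}+\delta_{t+1}\big).\qquad\square
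$$

## B. Proofs for the correction term and the KL bound

*Proof of Proposition 2.* (i) The variable $D=d_t+\log L_t$ depends only on $s_{t-1}$, and (3) gives $D=\sum_{k=t}^T(r_k+\log L_k)$. Using (A.1), first with $x\log x\ge x-1$ and then with $\log x\le x-1$, we obtain

$$
-h_t=D-\mathbb E[L_t\log L_t\,|\,s_{0:t-1}]\le D\le\sum_{k=t}^T\mathbb E\big[|r_k|\,\big|\,s_{0:t-1}\big].
$$

The right-hand side is non-negative, so it also bounds $h_t^-$. Taking expectations proves (i).

(ii) Let $J$ denote the sum of the two divergences, and put $Z_k=L_0\cdots L_k$. Then $Z_T$ is the density of $q^{\psi\cdot\phi}$ with respect to $\pi$, and $Z_k=\mathbb E[Z_T|s_{0:k}]$. By (A.2),

$$
J=\mathbb E[(Z_T-1)\log Z_T]=\sum_{k=0}^T\mathbb E[(1-Z_k)r_k]<\infty. \tag{B.1}
$$

We have $\mathbb E[(Z_k-1)^2]\le\mathbb E[Z_k^2]\le M_{0:k}$. Moreover, the mean value theorem gives $(z-1)^2\le\max(1,z)(z-1)\log z$ for $z>0$, and the function $(z-1)\log z$ is convex. By the conditional Jensen inequality,

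$$
\mathbb E[(Z_k-1)^2]\le M_{0:k}\,\mathbb E[(Z_k-1)\log Z_k]\le M_{0:k}\,J.
$$

Applying Cauchy–Schwarz to each term of (B.1) yields $J\le B\min\{1,\sqrt J\}$. Hence $J\le\min\{B,B^2\}$. $\square$

## C. Proof for the counterexample

*Proof of Proposition 3.* Since $s_1=s_0$, we identify functions and distributions with vectors indexed by $\{1,2,3\}$. Both $\nu_0^\psi$ and $\nu_1^\psi$ are uniform, and $\phi_0^*=\phi_1^*=(1,2,3)/4$. The space $\log\mathbb F_0$ is all of $\mathbb R^3$, so we may take $e_0^\psi=0$, and $\phi_0=\phi_1$.

The orthogonal complement of the affine functions is spanned by $v=(-1,2,-1)$. The residual from projecting $\log w_1^\psi$ is therefore $av$, where

$$
a=\frac{2\log2-\log3}{6}=\frac{\log(4/3)}{6}>0.
$$

Thus Assumption 1 holds with $e_1^\psi=\sqrt2\,a$. We also have $d_0=d_1=av$ and $\phi_0=\phi_0^*e^{-av}\propto(1,\sqrt3,3)$. A policy does not change a deterministic transition, so

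$$
\xi_0^*=\xi_1^*=\xi_1^{\psi\cdot\phi}=\frac{(1,2,3)}{6},\qquad
\xi_0^{\psi\cdot\phi}=\frac{(1,\sqrt3,3)}{4+\sqrt3}.
$$

Assumption 2 holds with $C_0=C_1=3/2$, $M_0=6/(4+\sqrt3)$ and $M_1=1$. Integrating $-av$ against $\xi_1^{\psi\cdot\phi}$ and $\xi_0^{\psi\cdot\phi}$ gives

$$
\varepsilon_1^{\psi\cdot\phi}=a\,\frac{1-4+3}{6}=0,\qquad
\varepsilon_0^{\psi\cdot\phi}=a\,\frac{1-2\sqrt3+3}{4+\sqrt3}>0.\qquad\square
$$
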